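# Less Than One Full Gradient: Distributed Variational Inequalities Allow Prediction with o(d) Bits Exactly on Quasi-Analytic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed methods for distributed variational inequalities (VIs) can avoid sending a full operator value in any single round. Over a whole run they still send $\Omega(d)$ bits, as every method must if its output is to be accurate in norm. We ask whether less communication suffices when each fixed linear prediction $\langle c,z^*\rangle$ has to be accurate instead. For strongly monotone operators with dimension-free bounds on their derivatives, the answer is a dichotomy. If the smoothness class is quasi-analytic, every accuracy is reached with $O(d^{1-\theta})$ bits in total for some $\theta>0$. Otherwise, for $M$ workers and a fixed condition number, the cost is $\Theta(Md\log(1/\rho_\varepsilon))$, where $\rho_\varepsilon$ measures the narrowest bump of height $\varepsilon$ in the class. We also find the order of the best $\theta$ for analytic and for affine operators. All lower bounds hold for arbitrary randomized interactive protocols.

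## 1 Introduction

We study the unconstrained distributed variational inequality

$$\text{find } z^*\in\mathbb R^d \text{ with } F(z^*)=0,\qquad F=\frac1M\sum_{i=1}^M F_i, \tag{1}$$

where $M\ge2$ and only worker $i$ knows $F_i$. The Extragradient DIANA method (Anonymous) solves (1) without transmitting any uncompressed operator value. For the usual sparsifiers, its bound on the total traffic of one worker is

$$O\Big(\Big(1+\frac L\mu+\frac{\omega^{1/2}\hat L}{\mu\sqrt M}\Big)\log\frac1\varepsilon\Big)$$

full vectors. Here $\omega$ is the compression level, $L,\hat L$ are Lipschitz constants, and $\mu$ is the strong monotonicity constant. No choice of $\omega$ brings this bound below one vector, so the full gradient is still sent, in instalments. *Can an entire run use less than one full gradient?*

For the criterion $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$ it cannot, because describing $z^*$ takes $\Omega(d)$ bits. This obstacle disappears if we exchange the expectation with the supremum hidden in the norm.

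**Definition 1.1 (Predictive solution).** A random vector $\hat z$ is an *$\varepsilon$-predictive solution* of (1) if

$$\sup_{\|c\|=1}\mathbb E\langle c,\hat z-z^*\rangle^2\le\varepsilon^2 .$$

**Example 1.2.** Let $z^*$ be a linear model. For every distribution of independent test points $c$ with $\mathbb E\|c\|^2\le1$, the predictions of $\hat z$ and $z^*$ differ by at most $\varepsilon$ in root mean square.

**Example 1.3.** The value of a quadratic saddle point problem is $f(0)+\frac12\langle\nabla f(0),z^*\rangle$. A predictive solution therefore estimates the value of the game.

Someone who knows $z^*$ in the unit ball can convey a predictive solution in $O(\varepsilon^{-2})$ bits (Lemma A.2). Any dependence on $d$ thus comes from solving the problem jointly.

**Definition 1.4 (Communication complexity).** The server has no data. Broadcasts, shared randomness and measurable local computations are free. Earlier bits and the shared randomness determine who sends the next bit. For a class of instances, $\mathcal C(d,\varepsilon)$ is the infimum of the worst-case expected number of bits sent by all workers together, over protocols in which the server outputs an $\varepsilon$-predictive solution.

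### 1.1 Brief literature review

The compressed VI methods of Beznosikov et al. (2022) and Anonymous converge in norm, so they use $\Omega(d)$ bits. The bit lower bounds of Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) also require a nearly optimal point as output. They do not apply to Definition 1.1.

Costs sublinear in the dimension are known for *linear* problems from the classical simulation of quantum algorithms. The vector-in-subspace problem has an $O(\sqrt d)$ protocol (Raz, 1999). Klartag & Regev (2011) proved a lower bound for it, and Wang (2026) obtained tight bounds. Arunachalam et al. (2023) proved an $\Omega(\sqrt d)$ bound for products of four matrices, using inequalities of Ellis et al. (2024). Our auxiliary Lemma E.1 follows these techniques. Bravyi et al. (2021) estimate a $k$-query amplitude with $O(d^{1-1/k})$ queries by repeated unbiased sparsification. Our affine upper bound uses their mechanism. Montanaro & Shao (2022) study the different task of sampling from a regression solution.

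The closest nonlinear work concerns statistical estimation of smooth functionals (Nemirovski, 2000; Koltchinskii & Li, 2023). From it we take two devices: evaluating derivatives on independent copies, and hiding bumps on a packing. Recovering quasi-analytic functions from their Taylor coefficients goes back to Carleman (1926). We know of no earlier result that identifies the smoothness classes on which (1) allows sublinear communication.

**Table 1:** Total bits for large $d$, small $\varepsilon$ and condition number $\kappa$. Constants in the first five rows may depend on $\kappa$ and on the class.

| Operators | $\mathcal C(d,\varepsilon)$ | Reference |
|---|---|---|
| Lipschitz | $\Theta(Md\log\frac1\varepsilon)$ | Corollary 2.8 |
| Gevrey | $\Theta(Md\log\log\frac1\varepsilon)$ | Corollary 2.8 |
| Any non-quasi-analytic class | $\Theta(Md\log\frac1{\rho_\varepsilon})$ | Theorem 2.7 |
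| Any quasi-analytic class | $O(d^{1-\theta(\varepsilon)})$ for fixed $M,\varepsilon$ | Theorem 2.7 |
| Analytic | $d^{1-\Theta(1/\log(1/\varepsilon))}$ | Theorem 2.9 |
| Affine | $d^{1-\Theta(1/(\kappa\log(1/\varepsilon)))}$ | Theorem 2.4 |
| Gradients of quadratics | $d^{1-\Theta(1/(\sqrt\kappa\log(1/\varepsilon)))}$ | Theorem 2.4 |

### 1.2 Our contributions

- **A dichotomy.** Our main result is that $o(d)$ bits suffice at every accuracy if and only if the smoothness class is quasi-analytic.
- **A matching rate on the other side.** For every remaining class, we determine the dependence on $M$, $d$ and $\varepsilon$.
- **Exponents.** For analytic and affine operators, we determine the saving in the exponent of $d$ up to a constant factor.

## 2 Algorithms and analysis

We scale the Lipschitz constant and the initial distance to one.

**Assumption 2.1.** Each $F_i$ is $1$-Lipschitz with $\|F_i(0)\|\le1$. The average $F$ is $\mu$-strongly monotone, $\kappa=1/\mu\ge4$, and $\|z^*\|\le1$.

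**Assumption 2.2.** Let $H=(H_p)_{p\ge1}$ be a positive sequence, independent of $d$, with $H_1=1$. Each $F_i$ is smooth, and $\|D^pF_i(z)[v_1,\dots,v_p]\|\le H_p$ for all $z$, all $p\ge1$ and all unit vectors $v_1,\dots,v_p$.

"Large $d$" means that $d$ exceeds a threshold depending on the other parameters. Both algorithms use the standard one-bit Gaussian estimator (see Plan & Vershynin, 2013).

**Definition 2.3 (Sign compressor).** Let $g_1,\dots,g_s\sim\mathcal N(0,I_d)$ be fresh shared vectors. Let $R$ be an independent unbiased rounding of $\|x\|$ to an adjacent multiple of $s^{-1/2}$. The worker sends $R$ and $s$ signs, from which the server forms

$$Q(x)=\frac Rs\sqrt{\frac\pi2}\sum_{j=1}^s\operatorname{sign}\langle g_j,x\rangle\,g_j .$$

We write $\omega=1+2d/s$.

### 2.1 Compressed extragradient for affine operators

Algorithm 1 has no DIANA memory and keeps the stepsize of the uncompressed method.

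> **Algorithm 1** Compressed extragradient
>
> 1. Set $z^0=0$.
> 2. For $k=0,\dots,K-1$, compute
>    $z^{k+1/2}=z^k-\frac1{2M}\sum_iQ(F_i(z^k))$ and
>    $z^{k+1}=z^k-\frac1{2M}\sum_iQ(F_i(z^{k+1/2}))$.
> 3. Output $z^K$.

The squared norm of the iterates may grow by a factor of order $\omega$ per round. However, for affine operators their mean follows the exact method, and the noise is spread over all $d$ directions. After $E$ rounds, a prediction has variance $O(\omega^E/d)$. This allows $\omega\asymp d^{1/E}$.

**Theorem 2.4.** *Let Assumption 2.1 hold and $\varepsilon\le10^{-4}$. Put $\ell=\kappa\ln(1/\varepsilon)$ for the class of affine operators, and $\ell=\sqrt\kappa\ln(1/\varepsilon)$ for the class of gradients of quadratics. In each case, for large $d$,*

$$d^{\,1-12/\ell}\le\mathcal C(d,\varepsilon)\le d^{\,1-1/(9\ell)} .$$

**Remark 2.5.** The hard affine instance is a regularized bilinear game. For $\kappa>108^2$, such games therefore need polynomially more bits than quadratic minimization with the same condition number, whatever the protocol.

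### 2.2 A branching method for nonlinear operators

For a nonlinear operator, the mean of Algorithm 1 no longer follows the exact method. To restore this property, we replace $F_i$ by a polynomial and feed an independent copy of the iterate into each argument of each derivative. The following quantity decides whether a suitable polynomial exists.

**Definition 2.6.** Let $\mathcal K_\rho$ consist of all $\psi\in C^\infty[0,\rho]$ with $\psi(0)=0$ and $|\psi^{(p)}|\le H_p$ for $p\ge1$. Call $\psi$ *flat* if all its derivatives vanish at $0$. Put

$$\eta(\rho)=\sup\{\psi(\rho):\psi\in\mathcal K_\rho\text{ is flat}\},\qquad \rho_\varepsilon=\sup\{\rho:\eta(\rho)\le\varepsilon\}.$$

The class $H$ is *quasi-analytic* if $\eta\equiv0$.

For log-convex $H$, the Denjoy–Carleman theorem says that $H$ is quasi-analytic exactly when $\sum_pH_p/H_{p+1}=\infty$ (Hörmander, 1983, Theorem 1.3.8). Our proofs do not need log-convexity.

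> **Algorithm 2** Branching method
>
> **Input:** centre $\bar z$, weights $w_1,\dots,w_N$, depth $K$.
>
> **Procedure** Sample$(k)$:
> 1. If $k=0$, return $0$.
> 2. Run Sample$(k-1)$ independently $N$ times. Broadcast the results $x_1,\dots,x_N$.
> 3. Worker $i$ forms $\Delta_i=F_i(\bar z)+\sum_{p=1}^Nw_pD^pF_i(\bar z)[x_1,\dots,x_p]$ and sends $Q(\Delta_i)$.
> 4. Return $x_1-\frac\mu M\sum_iQ(\Delta_i)$.
>
> **Output:** $\bar z+{}$Sample$(K)$.

On a quasi-analytic class we take $\bar z=0$. On other classes, a preliminary phase finds $\bar z$ within distance $O(\rho_\varepsilon)$ of $z^*$.

**Theorem 2.7.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If $H$ is quasi-analytic, then for every $\varepsilon>0$ there is $\theta=\theta(H,\kappa,\varepsilon)>0$ such that $\mathcal C(d,\varepsilon)=O(d^{1-\theta})$ as $d\to\infty$.*

*(b) Otherwise $\rho_\varepsilon\to0$ as $\varepsilon\to0$. For all $\varepsilon\le\varepsilon_0(H,\kappa,M)$ and large $d$,*

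$$c_1\,Md\ln\frac1{\rho_\varepsilon}\le\mathcal C(d,\varepsilon)\le c_2\,(\kappa^2\ln\kappa)\,Md\ln\frac1{\rho_\varepsilon},$$

*where $c_1,c_2>0$ are absolute constants.*

Thus, if first $d\to\infty$ and then $\varepsilon\to0$, the number of bits per coordinate tends either to zero or to infinity.

**Corollary 2.8.** *Fix $\kappa$, and let $\varepsilon$ be small and $d$ large. For the Gevrey class $H_p=(p!)^a$ with $a>1$, we have $\mathcal C=\Theta(Md\log\log(1/\varepsilon))$. Under Assumption 2.1 alone, $\mathcal C=\Theta(Md\log(1/\varepsilon))$.*

For analytic operators, the exponent depends on $\varepsilon$ in the same way as for affine ones.

**Theorem 2.9.** *Let Assumptions 2.1 and 2.2 hold with $H_p=p!\,\alpha^{p-1}$. There is $c_3=c_3(\kappa,\alpha)>0$ such that, for $\varepsilon\le10^{-4}$ and large $d$,*

$$d^{\,1-12/(\kappa\ln(1/\varepsilon))}\le\mathcal C(d,\varepsilon)\le d^{\,1-c_3/\ln(1/\varepsilon)} .$$

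**Remark 2.10.** These results are asymptotic. The dimension thresholds in our proofs are very large, and we make no claim of a practical speedup. We do not determine the constants in the exponents, or the optimal dependence on $\kappa$ in Theorems 2.7 and 2.9.

## A Notation and general inequalities

The letter $A$ denotes constants independent of $d$, $s$ and the instance. The norm of a multilinear map is its supremum over unit vectors. Put $G(z)=z-\mu F(z)$. By Assumption 2.1, its Lipschitz constant is at most $\sqrt{1-\mu^2}\le1-\mu^2/2$.

For a random vector $X\in\mathbb R^d$, define the norm

$$\|X\|_\star^2=\|\mathbb EX\|^2+d\max_{\|c\|=1}\operatorname{Var}\langle c,X\rangle .$$

Summing the variances over a basis gives $\mathbb E\|X\|^2\le\|X\|_\star^2$.

**Lemma A.1.** *If $\Psi:(\mathbb R^d)^p\to\mathbb R^d$ is multilinear and $X_1,\dots,X_p$ are independent, then*

$$\|\Psi(X_1,\dots,X_p)\|_\star\le\|\Psi\|\prod_j\|X_j\|_\star .$$

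*Proof.* Write $a_j=\|\mathbb EX_j\|^2$ and $\|X_j\|_\star^2=a_j+\nu_j$. The mean is $\Psi(\mathbb EX_1,\dots,\mathbb EX_p)$, with squared norm at most $\|\Psi\|^2\prod_j a_j$.

For a unit vector $c$, the centred value of $\langle c,\Psi(X_1,\dots,X_p)\rangle$ is the sum of the martingale differences

$$\langle c,\Psi(X_1,\dots,X_{j-1},X_j-\mathbb EX_j,\mathbb EX_{j+1},\dots,\mathbb EX_p)\rangle .$$

Given $X_1,\dots,X_{j-1}$, the $j$-th difference is a linear functional of $X_j-\mathbb EX_j$. Hence $d$ times the variance is at most

$$\|\Psi\|^2\sum_j\Big(\prod_{l<j}(a_l+\nu_l)\Big)\nu_j\prod_{l>j}a_l=\|\Psi\|^2\Big(\prod_j(a_j+\nu_j)-\prod_ja_j\Big).$$

Add the two bounds. ∎

**Lemma A.2.** *The compressor is unbiased, and $\operatorname{Var}\langle c,Q(x)\rangle\le2(1+\|x\|^2)/s$ for unit $c$. For random $X$, we have $\|Q(X)\|_\star\le\sqrt\omega\,(1+\|X\|_\star)$. The expected message length is $s+O(\log(2+s+\|X\|_\star))$.*

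*Proof.* For $x\ne0$, write $Q(x)=RY$. Then $\mathbb EY=x/\|x\|$, $\operatorname{Var}\langle c,Y\rangle\le\pi/(2s)$ and $\operatorname{Var}R\le1/(4s)$. By independence,

$$\operatorname{Var}\langle c,RY\rangle\le\frac\pi{2s}\Big(\|x\|^2+\frac1{4s}\Big)+\frac1{4s}\le\frac2s(1+\|x\|^2).$$

The law of total variance gives $\|Q(X)\|_\star^2\le\|X\|_\star^2+\frac{2d}s(1+\|X\|_\star^2)$. For the length, send the integer $\sqrt sR$ in a prefix code of logarithmic length and apply Jensen's inequality. ∎

**Lemma A.3.** *Suppose a method calls $Q$ at most $A$ times and $\|\mathbb E\hat z-z^*\|\le\varepsilon/2$. Suppose that $\hat z$ and all arguments of $Q$ have $\star$-norm at most $A\omega^{E/2}$, where $E\ge2$ is independent of $d$ and $s$. Then a suitable $s$ gives an $\varepsilon$-predictive solution with $O(d^{1-1/E})$ expected bits.*

*Proof.* The mean square prediction error is at most $\varepsilon^2/4+A^2\omega^E/d$. Take $s=\lceil A'd^{1-1/E}\rceil$. For large $d$ we have $\omega^E/d\le(3/A')^E$, so a large constant $A'$ suffices. Each message has expected length $s+O(\log d)$. ∎

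**Lemma A.4.** *Fix a unit vector $c$ and a distribution on instances with $|\langle c,z^*\rangle|\ge2\varepsilon$. If $\mathcal C(d,\varepsilon)<t/10$, then some deterministic protocol finds the sign of $\langle c,z^*\rangle$ with error probability at most $0.35$. Its answer is constant on each of at most $2^t$ product sets that partition the inputs.*

*Proof.* By Chebyshev's inequality, $\langle c,\hat z\rangle$ has the wrong sign with probability at most $1/4$. Stopping after $\lfloor t\rfloor$ bits adds at most $1/10$, by Markov's inequality. Fix the best value of the randomness. The inputs that produce a given transcript form a product set. ∎

## B Proof of Theorem 2.7

### B.1 Properties of $\eta$

Clearly $\eta(\rho)\le\rho$, so $\rho_\varepsilon\ge\varepsilon$. Replacing $\psi$ by $\lambda\psi(\cdot/\lambda)$ shows that

$$\eta(\lambda\rho)\ge\lambda\eta(\rho)\qquad(\lambda\ge1). \tag{2}$$

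Suppose some flat $\psi$ is nonzero. Shifting it to the end of its initial interval of zeros gives a flat function that is nonzero arbitrarily close to $0$. By (2), $\eta$ is then positive everywhere, and hence $\rho_\varepsilon\to0$.

The next lemma is the usual duality argument of optimal recovery.

**Lemma B.1.** *If $\eta'>\eta(\rho)$, there are $N$ and $w_1,\dots,w_N$ such that*

$$\Big|\psi(\rho)-\sum_{p=1}^Nw_p\rho^p\psi^{(p)}(0)\Big|\le\eta'\qquad\text{for all }\psi\in\mathcal K_\rho .$$

*Proof.* By the Arzelà–Ascoli theorem, $\mathcal K_\rho$ is compact in $C^\infty[0,\rho]$. Let $\mathcal D_N$ be its image under

$$\psi\mapsto\big(\rho\psi'(0),\dots,\rho^N\psi^{(N)}(0),\psi(\rho)\big).$$

This set is compact, convex and symmetric. If $(0,\dots,0,\eta')$ belonged to every $\mathcal D_N$, a subsequential limit would give a flat function with $\psi(\rho)=\eta'$, which is impossible.

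So for some $N$, a linear functional is strictly larger at this point than on all of $\mathcal D_N$. Its last coefficient is positive because $0\in\mathcal D_N$. Normalize that coefficient to one and use symmetry. ∎

### B.2 Upper bounds

Let $0<\rho\le2$ satisfy $\eta(\rho)<\mu\varepsilon/8$.

**Finding the centre.** We use quantized differences, as in Korhonen & Alistarh (2021). Put $r_k=(1-\mu^2/4)^k$, $z^0=0$ and $h_i^{-1}=0$. We maintain

$$\|z^k-z^*\|\le r_k,\qquad\|F_i(z^k)-h_i^{k-1}\|\le4r_k .$$

The ball of radius $4r_k$ around $h_i^{k-1}$ has a $(\mu r_k/4)$-net with at most $(1+32\kappa)^d$ points. Worker $i$ sends the index of a net point $h_i^k$ closest to $F_i(z^k)$. The server sets $z^{k+1}=z^k-\frac\mu M\sum_ih_i^k$. Then

$$\|z^{k+1}-z^*\|\le(1-\mu^2/2)r_k+\mu^2r_k/4=r_{k+1},$$

and $\|F_i(z^{k+1})-h_i^k\|\le r_{k+1}+r_k+\mu r_k/4\le4r_{k+1}$.

After $\lceil4\kappa^2\ln(2/\rho)\rceil$ steps, we have $\bar z$ with $\|\bar z-z^*\|\le\rho/2$. Each step costs $O(Md\ln\kappa)$ bits. If $\rho/2\le\varepsilon$, output $\bar z$. Otherwise run Algorithm 2 with the weights of Lemma B.1 for $\eta'=\mu\varepsilon/8$.

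**Bias.** Let $P(x)=F(\bar z)+\sum_pw_pD^pF(\bar z)[x,\dots,x]$. For $\|x\|\le\rho$ and $\|c\|=1$, the function $t\mapsto\langle c,F(\bar z+tx/\rho)-F(\bar z)\rangle$ belongs to $\mathcal K_\rho$. Therefore

$$\|P(x)-F(\bar z+x)\|\le\mu\varepsilon/8\qquad(\|x\|\le\rho).$$

Let $X^k$ be the result of Sample$(k)$. Independence gives $\mathbb EX^k=\mathbb EX^{k-1}-\mu P(\mathbb EX^{k-1})$. Put $\delta_k=\|\bar z+\mathbb EX^k-z^*\|$. If $\delta_{k-1}\le\rho/2$, then $\|\mathbb EX^{k-1}\|\le\rho$, and so

$$\delta_k\le\Big(1-\frac{\mu^2}2\Big)\delta_{k-1}+\frac{\mu^2}2\cdot\frac\varepsilon4\le\frac\rho2 .$$

By induction, $\delta_K\le(1-\mu^2/2)^K+\varepsilon/4\le\varepsilon/2$ for some $K=K(\kappa,\varepsilon)\ge2$.

**Variance.** Put $b_k=1+\|X^k\|_\star$, so that $b_0=1$. Since $\|F_i(\bar z)\|\le3$, Lemma A.1 gives $\|\Delta_i\|_\star\le Ab_{k-1}^N$. Lemma A.2 then gives $b_k\le A\sqrt\omega\,b_{k-1}^N$. Hence

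$$b_K\le(A\sqrt\omega)^E,\qquad E=1+N+\dots+N^{K-1}.$$

There are $ME$ calls to $Q$. By Lemma A.3, Algorithm 2 costs $O(d^{1-1/E})$ bits.

**Conclusion.** In case (a), take $\rho=2$. The first phase is then empty.

In case (b), take $\rho=\rho_\varepsilon/(32\kappa)$. By (2), $\eta(\rho)\le\eta(\rho_\varepsilon/2)/(16\kappa)\le\mu\varepsilon/16$. For small $\varepsilon$ we have $\ln(2/\rho)\le2\ln(1/\rho_\varepsilon)$. For large $d$ the first phase dominates the cost, which gives the upper bound.

### B.3 Lower bound

Put $n=d-1$, $M_1=\lfloor M/2\rfloor$ and $\rho=8\rho_\varepsilon$. By (2), $\eta(\rho)\ge4\eta(2\rho_\varepsilon)>4\varepsilon$. Choose a flat $\psi\in\mathcal K_\rho$ with $\psi(\rho)\ge4\varepsilon$, and extend it by zero to negative arguments.

**A bump in the same class.** The smooth function $\phi(x)=\psi(\rho-\|x\|^2/(16\rho))$ on $\mathbb R^n$ vanishes for $\|x\|\ge4\rho$. We claim that $\|D^p\phi\|\le H_p$.

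Fix $\|x\|\le4\rho$ and a unit vector $v$. Along $x+tv$, the argument of $\psi$ is $t_0+\beta t-t^2/(16\rho)$, where $t_0\in[0,\rho]$ and $|\beta|\le1/2$. Flatness and $j$ integrations give $|\psi^{(p-j)}(t_0)|\le H_p\rho^j/j!$. By the chain rule and the multinomial theorem,

$$|D^p\phi(x)[v,\dots,v]|\le\sum_{j\le p/2}\frac{p!}{j!\,(p-2j)!}\cdot\frac{H_p\rho^j}{j!}\cdot\frac{2^{-(p-2j)}}{(16\rho)^j}\le H_p\Big(\frac12+\frac14+\frac14\Big)^p=H_p .$$

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938). This proves the claim.

**A lattice.** Put $\delta=9M_1\rho$. Following Rogers (1950), take an inclusion-maximal lattice $\Lambda\supseteq\delta\mathbb Z^n$ with minimum distance at least $\delta$. It exists because each enlargement at least halves the covolume, which is bounded below.

By maximality, every point of $\Lambda/2$ lies within $\delta$ of $\Lambda$. The covering radius $r$ therefore satisfies $r\le r/2+\delta$, so $r\le2\delta$. Let $S=\{u\in\Lambda:\|u\|\le1/2\}$. For small $\varepsilon$, comparing volumes gives

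$$|S|\ge\Big(\frac{1/2-2\delta}{2\delta}\Big)^n\ge(8\delta)^{-n}\ge\rho_\varepsilon^{-n/2}.$$

**The instance.** Draw $u_1,\dots,u_{M_1}$ independently and uniformly from $S$, and let $\bar u$ be their average. For each $v\in\Lambda/M_1$ with $\|v\|\le1/2$, draw an independent uniform sign $\sigma_v$. Put $\Phi(x)=\sum_v\sigma_v\phi(x-v)$. The supports are disjoint, so $\|D^p\Phi\|\le H_p$ and $|\Phi|\le\rho$. For $z=(x,y)\in\mathbb R^n\times\mathbb R$, define

$$F_i(z)=\frac z2-\begin{cases}\frac M{2M_1}\,(u_i,0),&i\le M_1,\\[2pt] \frac M{4(M-M_1)}\,(0,\Phi(x)),&i>M_1.\end{cases}$$

The average $F(z)=z/2-(\bar u/2,\Phi(x)/4)$ is $\frac14$-strongly monotone. Its zero is $z^*=(\bar u,\sigma_{\bar u}\psi(\rho)/2)$. Since $M/M_1\le3$ and $M/(M-M_1)\le2$, both assumptions hold. The last coordinate of $z^*$ has sign $\sigma_{\bar u}$ and magnitude at least $2\varepsilon$.

**Communication.** Put $t=\frac{M_1}2\log_2|S|$ and suppose $\mathcal C<t/10$. Lemma A.4 gives at most $2^t$ sets $\mathcal A_1\times\dots\times\mathcal A_{M_1}\times\mathcal B$, where $\mathcal B$ is a set of sign patterns. Those of probability below $2^{-t}/10$ have total probability at most $0.1$.

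In each remaining set, $\mathbb P(\mathcal B)\ge2^{-t}/10$, and some $i$ has $|\mathcal A_i|\ge\sqrt{|S|}/10$. Fix all $u_j$ with $j\ne i$, and let $Y$ be the average of $\sigma_{\bar u}$ over $u_i\in\mathcal A_i$. This is an average of $|\mathcal A_i|$ independent signs. By Jensen's and Hoeffding's inequalities, for all real $\lambda$,

$$e^{\lambda\mathbb E[Y\mid\mathcal B]}\le e^{\lambda^2/(2|\mathcal A_i|)}/\mathbb P(\mathcal B).$$

Optimizing over $\lambda$ gives

$$|\mathbb E[Y\mid\mathcal B]|^2\le\frac{2\ln(1/\mathbb P(\mathcal B))}{|\mathcal A_i|}\le\frac{20(t+3)}{\sqrt{|S|}},$$

which tends to zero as $d\to\infty$. The error probability is therefore at least $0.9(1/2-o(1))>0.35$, a contradiction. Thus

$$\mathcal C\ge\frac t{10}\ge\frac{M(d-1)}{120}\log_2\frac1{\rho_\varepsilon}.\qquad∎$$

## C Proof of Corollary 2.8

For $H_p=(p!)^a$, Taylor's formula gives $\eta(\rho)\le(p^{a-1}\rho)^p$ for every $p$. Taking $p=\lceil\ln(1/\varepsilon)\rceil$ yields $\rho_\varepsilon\ge p^{1-a}/e$.

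Conversely, the standard flat function $\psi_0(t)=\exp(-t^{-1/(a-1)})$ satisfies $|\psi_0^{(p)}|\le A^p(p!)^a$. This follows from Cauchy's estimate on a disc of radius proportional to $t$. Using $\psi_0(\cdot/A)$ gives $\rho_\varepsilon\le A(\ln(1/\varepsilon))^{1-a}$. So $\ln(1/\rho_\varepsilon)=\Theta(\log\log(1/\varepsilon))$, and Theorem 2.7 applies.

Under Assumption 2.1 alone, the first phase of B.2 with $\rho=2\varepsilon$ gives the upper bound. For the lower bound, use B.3 with $\rho=4\varepsilon$ and $\psi(t)=\max(t,0)$. The bump is then $\frac12$-Lipschitz, and $|S|\ge\varepsilon^{-n/2}$ for small $\varepsilon$. ∎

## D Proof of Theorem 2.9

The class contains the affine instances, so the lower bound follows from Theorem 2.4.

For $t\in[0,1]$, let $z(t)$ be the fixed point of $tG$. Then $z(0)=0$ and $z(1)=z^*$. Since $\|G(0)\|\le\mu$, both $\|z(t)\|$ and $\|G(z(t))\|$ are at most $2\kappa$.

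**Continuation of the path.** Fix $t_0\in[0,1]$. Complexification increases the norm of a $p$-linear map by a factor of at most $2^p$, and preserves the norm of a linear map. The Taylor series of $G$ at $z(t_0)$ therefore defines a holomorphic $(1-\mu^2/4)$-Lipschitz map on a complex ball of some radius $r=r(\kappa,\alpha)\le1$. On this ball,

$$\|tG(z)-z(t_0)\|\le|t|(1-\mu^2/4)r+2\kappa|t-t_0| .$$

So for some $\delta=\delta(\kappa,\alpha)>0$ and all complex $t$ with $|t-t_0|<\delta$, the map $tG$ is a uniform contraction of the ball into itself. Its fixed point is holomorphic in $t$. These local extensions agree by the identity theorem. Thus $z(\cdot)$ extends to the $\delta$-neighbourhood $\Omega$ of $[0,1]$, where $\|z\|\le3\kappa$.

Write $z(t)=\sum_{n\ge1}z_nt^n$ near $0$. Let $\chi$ be the conformal map from the unit disc onto $\Omega$ with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry its coefficients are real, and $\chi(\tau)=1$ for some $\tau\in(0,1)$.

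The degree-$N$ Taylor polynomial of $z\circ\chi$, evaluated at $\tau$, has the form $\sum_{n\le N}v_nz_n$. The real weights $v_n$ depend only on $\chi$ and $N$. By Cauchy's estimate,

$$\Big\|z^*-\sum_{n\le N}v_nz_n\Big\|\le\frac{3\kappa\tau^{N+1}}{1-\tau}\le\frac\varepsilon2$$

for some $2\le N=O_{\kappa,\alpha}(\ln(1/\varepsilon))$.

**Sampling the coefficients.** The fixed point equation gives $z_1=G(0)$ and

$$z_{n+1}=\sum_{p=1}^n\frac1{p!}\sum_{\substack{n_1+\dots+n_p=n\\ n_j\ge1}}D^pG(0)[z_{n_1},\dots,z_{n_p}].$$

Put $G_i(z)=z-\mu F_i(z)$ and $X_1=\frac1M\sum_iQ(G_i(0))$. To sample $X_{n+1}$, the server recursively generates an independent sample for every argument in the displayed sum. Worker $i$ evaluates the sum with $G_i$ in place of $G$ and compresses it. The server averages the messages.

By induction and Lemmas A.1 and A.2, $\mathbb EX_n=z_n$ and $\|X_n\|_\star\le A\omega^{n/2}$ for $n\le N$. Apply Lemma A.3 to $\hat z=\sum_{n\le N}v_nX_n$ with $E=N$. ∎

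## E Proof of Theorem 2.4

### E.1 Upper bounds

The means $\bar z^k$ of the iterates of Algorithm 1 follow exact extragradient. Its standard one-step inequality gives

$$\|\bar z^{k+1}-z^*\|^2\le\|\bar z^k-z^*\|^2-\mu\|\bar z^{k+1/2}-z^*\|^2-\tfrac34\|\bar z^{k+1/2}-\bar z^k\|^2\le(1-\tfrac\mu2)\|\bar z^k-z^*\|^2 .$$

So $E=2\lceil4\kappa\ln(2/\varepsilon)\rceil$ rounds give bias at most $\varepsilon/2$.

For quadratics, use $E=\lceil\frac12\sqrt\kappa\ln(4/\varepsilon)\rceil$ compressed gradient steps. As stepsizes, take the reciprocals of the Chebyshev nodes of $[\mu,1]$. The bias is at most $2e^{-2E/\sqrt\kappa}\le\varepsilon/2$.

In both cases $E<9\ell$. Each round multiplies one plus the largest $\star$-norm so far by at most $A\sqrt\omega$. Lemma A.3 completes the argument.

### E.2 An auxiliary estimate for product sets

Fix $m\ge2$. Under $\mathbb P$, let $U_1,V_1,\dots,U_m,V_m$ be independent Haar matrices in $O(n)$. Put $W=V_mU_m\cdots V_1U_1$ and $\xi=\langle e_1,We_1\rangle$. Let $\mathbb P_\pm$ be $\mathbb P$ conditioned on $\pm\xi\ge1/2$. Set $\tau=n^{1-1/m}/100$ and $t=m\tau$.

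**Lemma E.1.** *Let $\mathcal A$ and $\mathcal B$ be sets of tuples $(U_l)$ and $(V_l)$, with $\mathbb P(\mathcal A\times\mathcal B)\ge e^{-t}$. For $n\ge n_0(m)$,*

$$\mathbb P_\pm(\mathcal A\times\mathcal B)\ge0.9\,\mathbb P(\mathcal A\times\mathcal B).$$

*Proof.* We use these standard facts about spherical harmonics.

- The symmetric traceless tensors $\mathcal Y_j\subset(\mathbb R^n)^{\otimes j}$ carry an absolutely irreducible representation $\pi_j(U)=U^{\otimes j}|_{\mathcal Y_j}$. Its dimension satisfies $\binom{n+j-2}j\le N_j\le n^j$.
- For a unit vector $v_j\in\mathcal Y_j$, the normalized Gegenbauer polynomial satisfies $P_j(\xi)=\langle v_j,\pi_j(W)v_j\rangle$.
- The functions $\sqrt{N_j}P_j$ form an orthonormal basis for the law of $\xi$.

The bounded density of $\mathbb P_\pm$ thus has an $L^2$ expansion $\sum_j\lambda_jN_jP_j(\xi)$, with $\lambda_0=1$ and $|\lambda_j|\le1$.

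Let $f=\mathbf 1_{\mathcal A}/\mathbb P(\mathcal A)$ and $\hat f_j=\mathbb E[f\,\pi_j(U_1)\otimes\dots\otimes\pi_j(U_m)]$. Define $g$ and $\hat g_j$ from $\mathcal B$ in the same way. Expand the product $\pi_j(W)$ in an orthonormal basis containing $v_j$. In $\mathbb E[fgP_j(\xi)]$, each summation index occurs once in $\hat f_j$ and once in $\hat g_j$. By Cauchy–Schwarz,

$$\Big|\frac{\mathbb P_\pm(\mathcal A\times\mathcal B)}{\mathbb P(\mathcal A\times\mathcal B)}-1\Big|\le\sum_{j\ge1}N_j\|\hat f_j\|_F\|\hat g_j\|_F . \tag{3}$$

**Degrees $j\le\tau$.** Let $\Gamma$ be an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. In its polar decomposition $\Gamma=U\Sigma$, the factor $U$ is Haar and independent of $\Sigma$. By Schur's lemma, the compression of $\mathbb E\Sigma^{\otimes j}$ to $\mathcal Y_j$ is a scalar $\vartheta_j$. Testing on the traceless tensor $((e_1+\mathrm ie_2)/\sqrt2)^{\otimes j}$ gives

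$$\vartheta_j=\mathbb E\Big(\frac{\Sigma_{11}+\Sigma_{22}}2\Big)^j\ge(\mathbb E\Sigma_{11})^j\ge3^{-j/2}.$$

The last step is Hölder's inequality: a uniformly chosen singular value of $\Gamma$ has second moment $1$ and fourth moment $2+1/n\le3$.

Take a unit tensor $T\in(\mathcal Y_j\otimes\mathcal Y_j)^{\otimes m}$ and independent copies $\Gamma_l=U_l\Sigma_l$. Put

$$\varphi=\Big\langle T,\bigotimes_l\pi_j(U_l)\Big\rangle,\qquad\tilde\varphi=\Big\langle T,\bigotimes_l\Gamma_l^{\otimes j}\Big\rangle .$$

Then $\mathbb E[\tilde\varphi\mid U_1,\dots,U_m]=\vartheta_j^m\varphi$. By symmetry and tracelessness, Wick's formula gives $\mathbb E\tilde\varphi^2=(j!/n^j)^m$. For $r\ge2$, Gaussian hypercontractivity gives $\|\tilde\varphi\|_r\le(r-1)^{jm/2}\|\tilde\varphi\|_2$. Hence $\|\varphi\|_r\le(3rj/n)^{jm/2}$.

By Hölder's inequality, $\langle T,\hat f_j\rangle=\mathbb E[f\varphi]\le e^{t/r}\|\varphi\|_r$. Taking $r=2\tau/j$ gives $\|\hat f_j\|_F^2\le(6e\tau/n)^{jm}$, and likewise for $\hat g_j$. These degrees contribute at most $\sum_{j\ge1}(6e/100)^{jm}\le1/35$ to (3).

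**Degrees $j\ge J=\lfloor\tau\rfloor+1$.** Schur orthogonality and Bessel's inequality give $\|\hat f_j\|_F^2,\|\hat g_j\|_F^2\le e^tN_j^{-m}$. Since $m\ge2$, the $j$-th term of (3) is at most $(e^{2\tau}/N_j)^{m/2}$. Telescoping the reciprocal binomial coefficients gives, as $n\to\infty$,

$$\sum_{j\ge J}\frac{e^{2\tau}}{N_j}\le e^{2\tau}\,\frac{n-2}{n-3}\binom{n+J-3}J^{-1}\le2\Big(\frac{e^2J}n\Big)^J\longrightarrow0 .$$

So (3) is at most $0.1$ for large $n$. ∎

### E.3 Lower bounds

Take $m=\lfloor\ell/8\rfloor$, so that $m\ge2$ and $m>\ell/12$. Put $N=2m$ and $n=\lfloor d/(N+1)\rfloor$. Let $(R_1,\dots,R_N)=(U_1,V_1,\dots,U_m,V_m)$, $u_0=e_1$ and $u_j=R_ju_{j-1}$.

Split the first $(N+1)n$ coordinates into blocks $z_0,\dots,z_N\in\mathbb R^n$. We take

$$F(z)=\mu z+\sum_{j=1}^NS_jz-b,$$

where $S_j$ acts only on $(z_{j-1},z_j)$ and $b$ lies in block $0$. In both constructions below, $q\in(0,1)$, $\beta_j=1$ for $j<N$, and $\beta_N=\beta$.

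- **Bilinear game.** Let $q^{-1}-q=4\mu$ and $\beta=\sqrt{1-q^2}$. Put $b=\beta(\mu+q/4)e_1$ and $S_j(z_{j-1},z_j)=\frac{\beta_j}4(R_j^\top z_j,-R_jz_{j-1})$. Here $\ln(1/q)\le2/\kappa$.
- **Quadratic.** Let $q+q^{-1}-2=8\mu$ and $\beta=\sqrt{1-q}$. Put $b=\beta(\mu+(1-q)/8)e_1$, and let $S_j$ be the Hessian of $\frac1{16}\|\beta_jz_j-R_jz_{j-1}\|^2$. Here $\ln(1/q)\le\sqrt{8/\kappa}$.

In both cases, substitution shows that

$$z_j^*=\beta q^ju_j\quad(j<N),\qquad z_N^*=q^Nu_N,$$

with any leftover coordinates equal to zero. Since $\beta^2\le1-q^2$, we have $\|z^*\|\le1$.

Split the workers into groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Every worker holds $\mu z-b$. The first group also holds the $S_j$ with odd $j$, and the second those with even $j$. Each group multiplies its $S_j$ by $M$ divided by its size, a factor of at most $3$. Operators of equal parity act on disjoint blocks, and $\|S_j\|\le1/4$. Hence Assumption 2.1 holds.

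Let $c$ be the vector $e_1$ placed in block $N$. Then $\langle c,z^*\rangle=q^N\xi$, and $q^N\ge\varepsilon^{3/4}\ge4\varepsilon$. So Lemma A.4 applies to the distribution $\frac12(\mathbb P_++\mathbb P_-)$.

Suppose $\mathcal C<t/10$. Among the resulting product sets, those of $\mathbb P$-measure below $e^{-t}$ have total $\mathbb P$-measure at most $(2/e)^t\le0.1$. On each remaining set, the answer is wrong under either $\mathbb P_+$ or $\mathbb P_-$. By Lemma E.1, the error probability is at least $\frac12\cdot0.9\cdot0.9>0.35$, a contradiction. Therefore, for large $d$,

$$\mathcal C(d,\varepsilon)\ge\frac{m\,n^{1-1/m}}{1000}\ge d^{\,1-12/\ell}.\qquad∎$$
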